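\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\stab}{\mathcal{RH}_\infty}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gnl}{\gamma_{\mathrm{nl}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\title{Distributed $\mathcal{H}_\infty$ Control Subject to Short Delays via Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time $\Hinf$ output feedback in which each actuator receives each measurement after its own delay. The plant satisfies the standard normalizations, and its centralized optimum is assumed to be set by a simple eigenvalue in the Riccati coupling condition. Neither open loop stability nor quadratic invariance is required. We show that, to first order, the performance lost to the delays is proportional to the cost of an optimal transport between a distribution on the sensors and a distribution on the actuators. When the delays are below a plant-dependent threshold and some optimal transport plan has connected support, we solve the problem exactly. The optimal norm is then given by two Riccati equations, a linear program and a determinant. It is attained by a linear time-invariant controller, and no nonlinear or time-varying controller does better. Barring coincidences between the two distributions, this covers every short delay pattern, and only a spanning tree of the links needs to be fast.
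\end{abstract}

\section{Introduction}

Most of what is known about optimal control over a network with delays rests on quadratic invariance (QI) \cite{RL06}, which asks that controllers exchange information at least as quickly as the plant carries it \cite{RCL10}. Without such a condition the synthesis problem is in general not convex, and nonlinear controllers may be better than linear ones \cite{W68}. In continuous time the condition is severe. A coupled finite-dimensional plant transmits signals with no delay, so two controllers that read their own sensors at once and communicate with any positive delay already violate it.

For the $\mathcal{H}_2$ norm, QI problems with delays have been solved in discrete time \cite{LD,LL}, and in continuous time for dynamically decoupled agents \cite{KL}. The delays themselves are treated as design variables in \cite{Mco}, and their effect on spatially invariant systems is studied in \cite{B25}.

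Less is known for the $\Hinf$ norm. Matni \cite{M14} reduced the discrete-time problem to a linear matrix inequality, for stable plants and strongly connected QI delay patterns. Scherer \cite{S13} treated nested sparsity patterns. Riccati solutions exist when every delay is the sum of an input delay and an output delay \cite{MM05,KI06}, which is again a QI pattern. The exact results that we know of outside QI concern special plants, such as symmetric systems under state feedback \cite{LR} and the induced norm version of Witsenhausen's problem \cite{R06}. The paper \cite{M14} asks for an explicit solution, for unstable plants, and for a way to co-design the delays. It also reports an example in which the distributed controller performs almost as well as the centralized one.

This paper addresses these questions for short delays in continuous time, without QI. We assume that the centralized optimum $\gamma_0$ is set by a simple eigenvalue in the Riccati coupling condition. Its eigenvector defines probability vectors $\mu$ on the actuators and $\nu$ on the sensors. If $d_{ij}$ is the delay from sensor $j$ to actuator $i$, we prove that the optimal norm is
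\[
\gamma(d)=\gamma_0+\kappa\min_{\pi}\sum_{i,j}\pi_{ij}d_{ij}+o(\max_{i,j} d_{ij}),
\]
where $\kappa>0$ is explicit and $\pi$ ranges over the transport plans between $\mu$ and $\nu$. Our main result is an exact version of this formula, valid for short delays whenever some optimal plan has connected support. The dual variables of the transport problem are used as switching times in a Hamiltonian system, and $\gamma(d)$ is the level near $\gamma_0$ at which that system has a solution decaying in both directions of time. This value is optimal among nonlinear time-varying controllers as well.

The main caveat is that the admissible length of the delays depends on the plant, and we do not estimate it. Several of our tools are classical. Hamiltonian boundary value problems for delay systems appear in \cite{ZK87,MM05,KI06}, and the descriptor form of the optimal controller in \cite{SLC89}. Fixing the first singular value by interpolation and then controlling the second is the method of \cite{Y86}. Treating the initial part of the impulse response separately follows \cite{LD,M14}. To our knowledge, the link to optimal transport and the resulting exact solution are new.

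Section \ref{sec:problem} formulates the problem, and Section \ref{sec:review} collects what we need about the centralized optimum. Section \ref{sec:new} states and proves the main results. Section \ref{sec:example} gives examples, and Section \ref{sec:conc} concludes. The Appendix contains the proofs of two lemmas on centralized controllers.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation and Preliminaries}
All systems are real and evolve in continuous time.
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the spectral norm of a matrix or the $\mathcal{L}_2$ norm of a signal. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. A hat denotes the Fourier transform.
\item $\Hinf$ is the space of bounded analytic transfer matrices on $\re s>0$, and $\stab$ is its rational part. A transfer matrix is \emph{proper} if it is analytic and bounded on some right half-plane.
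\item $F\equiv_h G$ means that $e^{sh}(F-G)$ is proper, that is, the impulse responses agree on $[0,h)$.
\item For a rational $2\times2$ block matrix $\Theta$ with $\Theta(\infty)=I$ and a proper $K$, we put
\[
\Theta[K]=(\Theta_{11}K+\Theta_{12})(\Theta_{21}K+\Theta_{22})^{-1}.
\]
Thus $\Theta$ maps the graph $\{\col(Ky,y)\}$ of $K$ onto the graph of $\Theta[K]$. The inverse above is proper, so $K\equiv_hK'$ implies $\Theta[K]\equiv_h\Theta[K']$.
\item Let $F$ be analytic with $\|F(s)\|\le c/|s|$ on $\re s\ge s_0>0$. Truncating its impulse response to $[0,h]$ gives $\lfloor F\rfloor_h\in\Hinf$ with $\lfloor F\rfloor_h\equiv_hF$. Plancherel's theorem on $\re s=s_0$ and the Cauchy--Schwarz inequality give
\begin{equation}
\|\lfloor F\rfloor_h\|_\infty\le C\,c\,e^{s_0h}\sqrt{h/s_0},
\label{eq:trunc}
\end{equation}
where $C$ depends only on the dimensions.
\end{itemize}

\subsection{The control problem subject to delay}
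The plant is
\begin{equation}
\begin{aligned}
\dot x&=Ax+B_1w+B_2u,\\
z&=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w,
\end{aligned}
\label{eq:plant}
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^p$ and $y\in\mathbb{R}^q$. We write $B_{2i}$ for the columns of $B_2$ and $C_{2j}$ for the rows of $C_2$. Throughout, we make the assumptions of \cite{DGKF}:
\begin{itemize}
\item[(A1)] $(A,B_1)$ and $(A,B_2)$ are stabilizable, $(C_1,A)$ and $(C_2,A)$ are detectable, $D_{12}^\top[C_1\ \ D_{12}]=[0\ \ I]$, and $D_{21}[B_1^\top\ \ D_{21}^\top]=[0\ \ I]$.
\end{itemize}
Diagonal control and noise weights can be scaled to this form. General weights cannot, since mixing channels changes the delay pattern.

A \emph{delay pattern} is any nonnegative $p\times q$ matrix $d$, and $|d|=\max_{i,j}d_{ij}$. Let
\[
\mathcal{S}(d)=\{K:\ e^{sd_{ij}}K_{ij}\text{ is proper for all }i,j\}.
\]
A proper $K$ is \emph{stabilizing} if, under $u=Ky$, the maps from signals added to $\dot x,u,y$ to the signals $x,u,y$ are in $\Hinf$. Let $\gamma(d)$ be the infimum of the $\Hinf$ norm from $w$ to $z$ over stabilizing $K\in\mathcal{S}(d)$.

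We also consider nonlinear time-varying controllers. These are maps $K$ between locally square integrable signals on $[0,\infty)$, with $K(0)=0$, such that $(Ky)_i$ up to time $t$ depends on each $y_j$ only up to time $t-d_{ij}$. We require that for every $w$ the closed loop equations with $x(0)=0$ have exactly one solution on each finite horizon. Let $\gnl(d)$ be the infimum of $\sup_{w\ne0}\|z\|/\|w\|$ over this class. Clearly $\gnl(d)\le\gamma(d)$.

\begin{problem}
Find $\gamma(d)$, $\gnl(d)$ and an optimal controller.
\end{problem}

We use the Youla parameterization \cite{ZDG96} in the following form. There is $\U$ with $\U,\U^{-1}\in\stab$ and $\U(\infty)=I$ such that, in the variables $\col(\tilde u,\tilde y)=\U^{-1}\col(u,y)$, the plant reads $z=T_1w+T_2\tilde u$, $\tilde y=T_3w$. The $T_k\in\stab$ take the values $0,D_{12},D_{21}$ at infinity. On the extended imaginary axis $T_2$ has full column rank and $T_3$ has full row rank. For each $Q\in\Hinf$ the controller $\U[Q]$ is stabilizing, with closed loop $T_1+T_2QT_3$, and every rational stabilizing controller has this form. Without QI, the constraint $\U[Q]\in\mathcal{S}(d)$ need not be convex.

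\section{The Centralized Problem at Its Optimum}
\label{sec:review}

\subsection{Suboptimal levels}
For $\gamma>0$ consider the Riccati equations
\begin{equation}
\begin{aligned}
&A^\top X+XA_X+C_1^\top C_1=0,\\
&AY+YA_Y^\top+B_1B_1^\top=0,
\end{aligned}
\label{eq:ric}
\end{equation}
where
\begin{align*}
A_X&=A+(\gamma^{-2}B_1B_1^\top-B_2B_2^\top)X,\\
A_Y&=A+Y(\gamma^{-2}C_1^\top C_1-C_2^\top C_2).
\end{align*}
We always take the stabilizing solutions, for which $A_X$ and $A_Y$ are Hurwitz. They exist on an open set of $\gamma$ and are analytic there. Put $E=I-\gamma^{-2}YX$. Substitution of \eqref{eq:ric} gives
\begin{equation}
EA_X-A_YE=YC_2^\top C_2-B_2B_2^\top X.
\label{eq:twine}
\end{equation}

Let $\gamma_0$ be the infimal norm over rational stabilizing controllers with no delay constraint. By \cite{DGKF}, for $\gamma>\gamma_0$ the solutions $X,Y\ge0$ exist, the spectral radius of $YX$ is below $\gamma^2$, and the system
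\begin{equation}
\begin{aligned}
&E(\dot x_c-A_Xx_c)=YC_2^\top r+B_2v,\\
&u=-B_2^\top Xx_c+v,\qquad r=y-C_2x_c
\end{aligned}
\label{eq:gen}
\end{equation}
with $v=0$ internally stabilizes the plant. By \eqref{eq:twine}, its state equation can be written
\begin{equation}
(sI-A_Y)Ex_c=B_2u+YC_2^\top y.
\label{eq:inv}
\end{equation}
Hence $\col(v,r)=\Theta_\gamma\col(u,y)$, where
\[
\Theta_\gamma=I+\begin{bmatrix}B_2^\top X\\-C_2\end{bmatrix}E^{-1}(sI-A_Y)^{-1}\begin{bmatrix}B_2&YC_2^\top\end{bmatrix}.
\]

The next lemma is the usual completion of squares, in a form that allows $E$ and $Y$ to be singular. It is proved in the Appendix.

\begin{lem}
\label{lem:squares}
Let $s$ be imaginary, and let complex vectors satisfy \eqref{eq:plant} and \eqref{eq:gen} with $s$ in place of the time derivative. Then $x-x_c=Y\zeta$ for some $\zeta$, and
\begin{multline*}
|z|^2-\gamma^2|w|^2=|v|^2-\gamma^2|r|^2\\
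-\gamma^2\big|(I-D_{21}^\top D_{21})w-B_1^\top(\gamma^{-2}Xx_c+\zeta)\big|^2.
\end{multline*}
\end{lem}

Let $\gamma>\gamma_0$. Taking $w=0$ shows that the map from $v$ to $r$ has norm at most $1/\gamma$. The small gain theorem and Lemma \ref{lem:squares} therefore give:
\begin{itemize}
\item[(P)] If $\Phi\in\Hinf$ and $\|\Phi\|_\infty<\gamma$, then $\Theta_\gamma^{-1}[\Phi]$ is stabilizing and has closed loop norm at most $\gamma$.
\end{itemize}

\subsection{The optimal level}
From now on we also assume:
\begin{itemize}
\item[(A2)] $\gamma_0>0$, the solutions $X,Y\ge0$ exist at $\gamma=\gamma_0$, and $\gamma_0^2$ is a simple eigenvalue of $YX$.
\end{itemize}
In words, the coupling condition is the first to fail as $\gamma$ decreases, and it fails in one direction only. In this subsection all matrices are evaluated at $\gamma_0$. Let $x_0$ span $\ker E$, and define
\[
\lambda_0=Xx_0,\qquad f_0=-B_2^\top\lambda_0,\qquad g_0=\gamma_0C_2x_0.
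\]
Then $Y\lambda_0=\gamma_0^2x_0$, and $\lambda_0$ spans $\ker E^\top$. Define also
\begin{align*}
\phi_0(s)&=\col(-B_2^\top X,\ C_2)\,(sI-A_X)^{-1}x_0,\\
\psi_0(s)&=\col(B_2^\top,\ C_2Y)\,(sI-A_Y^\top)^{-1}\lambda_0.
\end{align*}

\begin{lem}
\label{lem:basic}
We have $|f_0|=|g_0|\ne0$. Neither $\phi_0$ nor $\psi_0$ vanishes in $\re s\ge0$. Finally, $\lambda_0^\top E'x_0>0$, where the prime denotes $d/d\gamma$.
\end{lem}
\begin{proof}
Multiplying \eqref{eq:twine} by $\lambda_0^\top$ and $x_0$ gives $|f_0|=|g_0|$. Suppose both vanish. Then \eqref{eq:twine} gives $EA_Xx_0=0$ and $\lambda_0^\top A_YE=0$. So $x_0$ and $\lambda_0$ are eigenvectors of $A_X$ and $A_Y^\top$, with negative eigenvalues. This contradicts
\[
A_Xx_0=\gamma_0^{-2}(AY+B_1B_1^\top)\lambda_0=-\gamma_0^{-2}YA_Y^\top\lambda_0.
\]

Suppose $\phi_0(s)=0$, and put $x_1=(sI-A_X)^{-1}x_0$. By \eqref{eq:twine}, $(sI-A_Y)Ex_1=Ex_0=0$. So $x_1$ is a nonzero multiple of $x_0$, and $C_2x_1=0$ gives $g_0=0$, a contradiction. The argument for $\psi_0$ is the transpose of this one.

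Differentiating \eqref{eq:ric} gives $A_X^\top X'+X'A_X=2\gamma_0^{-3}XB_1B_1^\top X$, so $X'\le0$. Likewise $Y'\le0$. Since $Y\lambda_0\neq0$,
\[
\lambda_0^\top E'x_0=\frac{2\lambda_0^\top Y\lambda_0}{\gamma_0^{3}}-\frac{\lambda_0^\top Y'\lambda_0}{\gamma_0^{2}}-x_0^\top X'x_0
\]
is positive.
\end{proof}

We scale $x_0$ so that $|f_0|=|g_0|=1$, and put
\begin{equation}
\mu_i=f_{0i}^2,\qquad\nu_j=g_{0j}^2,\qquad\kappa=(\lambda_0^\top E'x_0)^{-1}.
\label{eq:mu}
\end{equation}
We will need centralized controllers with a prescribed feedthrough and with slack in the second singular value. The Appendix proves the following.

\begin{lem}
\label{lem:ref}
Let $\Phi$ be a real matrix with $\|\Phi\|<\gamma_0$, $\Phi g_0=0$ and $f_0^\top\Phi=0$. There is a rational stabilizing $K_0$ such that
\begin{enumerate}
\item $K_0(\infty)=\gamma_0f_0g_0^\top+\Phi$;
\item the graph of $K_0$ contains $\phi_0$ and is annihilated by $\psi_0^\top$;
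\item its closed loop $T_0$ satisfies $\sup_\omega\sigma_2(T_0(\jmath\omega))<\gamma_0$.
\end{enumerate}
\end{lem}

\section{Distributed $\Hinf$ Control Subject to Short Delays}
\label{sec:new}

A \emph{plan} is a nonnegative $p\times q$ matrix $\pi$ with row sums $\mu$ and column sums $\nu$. By linear programming duality, the optimal transport cost is
\begin{equation}
W(d)=\min_\pi\sum_{i,j}\pi_{ij}d_{ij}=\max_{a_i-b_j\le d_{ij}}(\mu^\top a-\nu^\top b).
\label{eq:OT}
\end{equation}
A maximizer $(a,b)$ with $\min_jb_j=0$ and all entries in $[0,|d|]$ will be called a pair of \emph{potentials}. One always exists: shift any maximizer so that $\min_jb_j=0$, replace $a_i$ by $\min_j(b_j+d_{ij})$, and then replace $b_j$ by $\min(b_j,|d|)$.

\begin{defn}
The pattern $d$ is \emph{regular} if the support of some optimal plan is connected, as a bipartite graph on all $p$ actuators and $q$ sensors.
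\end{defn}

On the support of an optimal plan we have $a_i-b_j=d_{ij}$, so a regular pattern has unique potentials.

Given nonnegative $(a,b)$, consider the Hamiltonian system
\begin{equation}
\begin{aligned}
\dot x&=Ax+\Big(\gamma^{-2}B_1B_1^\top-\sum_{i:\,a_i<t}B_{2i}B_{2i}^\top\Big)\lambda,\\
\dot\lambda&=-A^\top\lambda-\Big(C_1^\top C_1-\gamma^2\sum_{j:\,b_j>t}C_{2j}^\top C_{2j}\Big)x.
\end{aligned}
\label{eq:ham}
\end{equation}
It describes a disturbance that keeps sensor $j$ silent until time $b_j$, while actuator $i$ stays idle until time $a_i$. Its transition matrix $\Psi(t)$ from time $0$ is a finite product of matrix exponentials. For any $t$ beyond all the $a_i$ and $b_j$, put
\[
M_\gamma(a,b)=e^{A_X^\top t}\begin{bmatrix}-X&I\end{bmatrix}\Psi(t)\begin{bmatrix}\gamma^{-2}Y\\I\end{bmatrix}.
\]
Lemma \ref{lem:root} below shows that this $n\times n$ matrix does not depend on $t$, and that for small $(a,b)$ the equation
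\begin{equation}
\det M_\gamma(a,b)=0
\label{eq:det}
\end{equation}
has a unique root $\gamma=\beta(a,b)$ near $\gamma_0$. For $a=0$ and $b=0$, it is the classical condition $\det E=0$.

\subsection{Regular patterns}

\begin{thm}
\label{thm:exact}
Assume (A1) and (A2). There is $h_0>0$, depending only on the plant, such that the following hold for every regular $d$ with $|d|\le h_0$.
\begin{enumerate}
\item $\gamma(d)=\gnl(d)=\beta(a,b)$, where $(a,b)$ are the potentials of $d$.
\item This value is attained by a stabilizing $K\in\mathcal{S}(d)$. If $\G$ is the connected support of an optimal plan, then $K$ can be chosen so that $e^{sh_0}K_{ij}$ is proper for every $(i,j)\notin\G$.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:tree}
Assume in addition that
\begin{equation}
\sum_{i\in I}\mu_i\ne\sum_{j\in J}\nu_j
\label{eq:generic}
\end{equation}
unless $I$ and $J$ are both empty or both full. Then every $d$ is regular. If $|d|\le h_0$, there is a spanning tree of $p+q-1$ sensor--actuator pairs such that raising all other delays to $h_0$ leaves $\gamma(d)$ unchanged.
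\end{cor}
\begin{proof}
Each component of the support of a plan carries equal $\mu$ and $\nu$ mass, so by \eqref{eq:generic} every support is connected. An optimal vertex of the set of plans has no cycle in its support, which is therefore a spanning tree. Apply part 2 of Theorem \ref{thm:exact}.
\end{proof}

\begin{rem}
Orthogonal changes of the coordinates $u$ and $y$ preserve $X$, $Y$ and $\gamma_0$, and rotate $f_0$ and $g_0$. So for any plant satisfying (A1) and (A2), condition \eqref{eq:generic} holds after almost every such change.
\end{rem}

The proof of Theorem \ref{thm:exact} needs two lemmas about \eqref{eq:ham}, followed by matching lower and upper bounds. In all four, $(a,b)\in[0,h]^{p+q}$ with $h$ small. Limits are taken as $h\to0$, and limits and implied constants are uniform in $(a,b)$.

\begin{lem}
\label{lem:root}
$M_\gamma(a,b)$ does not depend on $t$. In a fixed neighborhood of $\gamma_0$, equation \eqref{eq:det} has exactly one root, and
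\begin{equation}
\beta(a,b)=\gamma_0+\kappa(\mu^\top a-\nu^\top b)+O(h^2).
\label{eq:beta}
\end{equation}
\end{lem}
\begin{proof}
Let $H(t)$ be the coefficient matrix of \eqref{eq:ham}, and $H_+$ its value for large $t$. By \eqref{eq:ric}, $[-X\ \ I]H_+=-A_X^\top[-X\ \ I]$. Hence the derivative in $t$ of the expression defining $M_\gamma$ is
\[
e^{A_X^\top t}[-X\ \ I]\,(H(t)-H_+)\,\Psi(t)\col(\gamma^{-2}Y,I).
\]
It vanishes after the last switch. Integrating from $0$ gives
\[
M_\gamma=E^\top-\sum_ia_iXB_{2i}B_{2i}^\top+\sum_jb_jC_{2j}^\top C_{2j}Y+O(h^2),
\]
and also $(M_\gamma-E^\top)'=O(h)$. The adjugate of $E^\top$ at $\gamma_0$ is $c\lambda_0x_0^\top$ with $c\ne0$. Therefore
\begin{multline*}
c^{-1}\det M_\gamma=(\gamma-\gamma_0)/\kappa-\mu^\top a+\nu^\top b\\
+O(h^2+(\gamma-\gamma_0)^2),
\end{multline*}
and the derivative of the left side in $\gamma$ is close to $1/\kappa$. The claims follow.
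\end{proof}

Fix $\gamma=\beta(a,b)$. Choose $\lambda(0)\in\ker M_\gamma$ with $\lambda(0)\to\lambda_0$, which is possible because $\ker E^\top$ is a line at $\gamma_0$. Let $(x_\star,\lambda)$ solve \eqref{eq:ham} on $\mathbb{R}$ with $x_\star(0)=\gamma^{-2}Y\lambda(0)$. For $t\le0$ we have $x_\star=\gamma^{-2}Y\lambda$ and $\dot\lambda=-A_Y^\top\lambda$. For $t\ge h$ we have $\lambda=Xx_\star$ and $\dot x_\star=A_Xx_\star$. So the solution decays exponentially in both directions.

Put $f=-B_2^\top\lambda$ and $g=\gamma C_2x_\star$. Write $f=f_<+f_>$ by cutting each $f_i$ into its parts before and after $a_i$, and write $g=g_<+g_>$ by cutting each $g_j$ at $b_j$. Then
\begin{align*}
&w_\star=\gamma^{-2}B_1^\top\lambda-\gamma^{-1}D_{21}^\top g_<,\\
&u_\star=f_>,\qquad y_\star=\gamma^{-1}g_>
\end{align*}
is a trajectory of the plant with state $x_\star$. Call its regulated output $z_\star$. Note that $w_\star$ does not vanish on $[-1,0]$, because $g(0)\to g_0$. Define
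\begin{align*}
f_i^\pm(s)&=(s+1)\int_0^\infty f_i(a_i\pm t)e^{-st}\,dt,\\
g_j^\pm(s)&=(s+1)\int_0^\infty g_j(b_j\pm t)e^{-st}\,dt.
\end{align*}
The signals $f$ and $g$ are continuous with at most $p+q$ corners, and they decay uniformly with their first two piecewise derivatives. So $f^\pm$ and $g^\pm$ are uniformly bounded in $\Hinf$, and integration by parts gives
\begin{equation}
f^\pm=\bar f+O(1/|s|),\qquad g^\pm=\bar g+O(1/|s|)
\label{eq:hf}
\end{equation}
on $\re s\ge0$, where $\bar f_i=f_i(a_i)$ and $\bar g_j=g_j(b_j)$. Moreover $\bar f\to f_0$ and $\bar g\to g_0$, and $f^\pm,g^\pm$ converge locally uniformly on $\re s\geq0$ to their values for $(a,b)=0$.

\begin{lem}
\label{lem:pair}
Let $s$ be imaginary, and let complex vectors $w,x,u,y,z$ satisfy the plant equations at $s$. Then
\begin{equation}
\hat z_\star^*z-\gamma^2\hat w_\star^*w=\gamma\,\hat g_<^*y-\hat f_<^*u.
\label{eq:pair}
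\end{equation}
Moreover, on $\re s\ge0$,
\begin{equation}
\sum_if_i^-f_i^+=\sum_jg_j^-g_j^+.
\label{eq:balance}
\end{equation}
\end{lem}
\begin{proof}
The second line of \eqref{eq:ham} gives $\hat x_\star^*C_1^\top C_1=\hat\lambda^*(sI-A)+\gamma\hat g_<^*C_2$. Hence
\[
\hat z_\star^*z=\hat\lambda^*B_1w-\hat f^*u+\gamma\hat g_<^*C_2x+\hat f_>^*u.
\]
Subtracting $\gamma^2\hat w_\star^*w=\hat\lambda^*B_1w-\gamma\hat g_<^*D_{21}w$ gives \eqref{eq:pair}.

Apply \eqref{eq:pair} to the starred trajectory itself. The left side is real. The right side is $(s+1)^{-2}(\sum_jg_j^-g_j^+-\sum_if_i^-f_i^+)$, which is analytic on the right half-plane, continuous up to the axis, and zero at infinity. Such a function can be real on the axis only if it vanishes.
\end{proof}

\begin{prop}
\label{prop:lower}
If $h$ is small enough, then $\gnl(d)\ge\beta(a,b)$ for every pattern $d$ with $d_{ij}\geq a_i-b_j$ for all $i,j$.
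\end{prop}
\begin{proof}
Let $K$ be a controller with finite closed loop gain. Relabel time so that the loop starts at $-L-1$, where $L\ge1$. We construct a disturbance $w$.

For $t<0$, $x_\star$ is a bounded solution of $\dot x=Ax+B_1w_\star$. Since $(A,B_1)$ is stabilizable, $x_\star(-L)$ lies in its reachable subspace. On $[-L-1,-L]$, steer the state from $0$ to $x_\star(-L)$ with a minimum energy input in the range of $B_1^\top$, and add $-D_{21}^\top C_2x$ to this input to keep $y=0$. The energy used tends to $0$ as $L\to\infty$. On $[-L,0]$ take $w=w_\star$. On $[0,h]$ put $u=Ky_\star$ and
\begin{align*}
&\dot e=Ae+B_2(u-u_\star),\qquad e(0)=0,\\
&w=w_\star-D_{21}^\top C_2e.
\end{align*}
After time $h$ take $w=w_\star$.

These signals, with $x=x_\star+e$ on $[0,h]$ and $y=y_\star$, solve the closed loop equations up to time $h$. By uniqueness they are the response to $w$. So $y_j=0$ before $b_j$. Since $a_i-d_{ij}\le b_j$, also $u_i=0$ before $a_i$.

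The gain is finite, so $z\in\mathcal{L}_2$. Hence $u\in\mathcal{L}_2$, and $x\in\mathcal{L}_2$ by detectability. Extend the signals by zero to $\mathbb{R}$ and integrate \eqref{eq:pair} over frequency. The right side contributes nothing, because the supports in time are disjoint. Thus $\langle z_\star,z\rangle=\gamma^2\langle w_\star,w\rangle$, and in the same way $\|z_\star\|=\gamma\|w_\star\|$. With $m=\int_0^h\|C_2e^{At}B_2\|\,dt$, it follows that
\begin{align*}
\|z\|^2-\gamma^2\|w\|^2&=\|z-z_\star\|^2-\gamma^2\|w-w_\star\|^2\\
&\ge(1-\gamma^2m^2)\|u-u_\star\|^2-\epsilon_L,
\end{align*}
where $\epsilon_L\to0$ as $L\to\infty$. For small $h$ we have $\gamma m\le1$. Since $\|w\|$ is bounded away from zero, the gain is at least $\gamma$.
\end{proof}

The upper bound rests on \eqref{eq:balance}. It says that the functions $f_i^-f_i^+$ and $g_j^-g_j^+$ can serve as the marginals of a plan that depends on $s$.

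\begin{prop}
\label{prop:upper}
Fix a plan $\pi$ with connected support $\G$, and let $h$ be small enough. Suppose that $\min_jb_j=0$ and that $a_i\ge b_j$ for $(i,j)\in\G$. Then there is a stabilizing $K$ with closed loop norm $\beta(a,b)$, such that $e^{s(a_i-b_j)}K_{ij}$ is proper for $(i,j)\in\G$ and $e^{sh}K_{ij}$ is proper for $(i,j)\notin\G$.
\end{prop}
\begin{proof}
We repeatedly use the following observation. A family in $\Hinf$ that is uniformly $O(1/|s|)$, and that tends to zero locally uniformly on $\re s\ge0$, tends to zero in norm.

\emph{1) A reference controller.} As $\G$ is connected, no entry of $f_0$ or $g_0$ vanishes. Define $(\Gamma_0)_{ij}=\gamma_0\pi_{ij}/(f_{0i}g_{0j})$. Then $\Gamma_0g_0=\gamma_0f_0$ and $f_0^\top\Gamma_0=\gamma_0g_0^\top$. For $y_j=g_{0j}\theta_j$, Jensen's inequality gives
\begin{equation}
|\Gamma_0y|^2=\gamma_0^2\sum_i\mu_i\Big|\sum_j\frac{\pi_{ij}}{\mu_i}\theta_j\Big|^2\le\gamma_0^2|y|^2.
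\label{eq:jensen}
\end{equation}
By connectivity, equality forces $\theta$ to be constant. (This is the familiar bound on maximal correlation \cite{W75}.) So Lemma \ref{lem:ref} applies to $\Phi=\Gamma_0-\gamma_0f_0g_0^\top$. Let $K_0=\U[Q_0]$ and $T_0$ be the resulting controller and closed loop. Then $Q_0\in\stab$ and $Q_0(\infty)=\Gamma_0$.

\emph{2) Interpolation conditions.} Let $\Lambda_a=\diag(e^{-sa_i})$, $\Lambda_b=\diag(e^{-sb_j})$ and $t_1=\max_ia_i$. Note that $t_1\ge\max_jb_j$. The vectors
\begin{align*}
\phi&=\col(\gamma\Lambda_af^+,\ \Lambda_bg^+),\\
\psi&=e^{-st_1}\col(\Lambda_a^{-1}f^-,\ -\gamma\Lambda_b^{-1}g^-)
\end{align*}
are in $\Hinf$, and $\psi^\top\phi=0$ by \eqref{eq:balance}. For $(a,b)=0$ they equal $\gamma_0(s+1)\phi_0$ and $-(s+1)\psi_0$. We seek a controller whose graph contains $\phi$ and is annihilated by $\psi^\top$. Put
\[
\col(\alpha,\xi)=\U^{-1}\phi,\qquad[\eta^\top\ \ -\chi^\top]=\psi^\top\U.
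\]
For $K=\U[Q]$ the two conditions read
\begin{equation}
Q\xi=\alpha,\qquad\eta^\top Q=\chi^\top,
\label{eq:interp}
\end{equation}
and we have $\eta^\top\alpha=\chi^\top\xi$. By \eqref{eq:hf}, up to terms $O(1/|s|)$,
\begin{equation}
\begin{aligned}
\alpha&=\gamma\Lambda_a\bar f,&\xi&=\Lambda_b\bar g,\\
\eta&=e^{-st_1}\Lambda_a^{-1}\bar f,&\chi&=\gamma e^{-st_1}\Lambda_b^{-1}\bar g.
\end{aligned}
\label{eq:hf2}
\end{equation}
These four functions converge locally uniformly to rational limits $\alpha^0,\xi^0,\eta^0,\chi^0$. By Lemma \ref{lem:ref}, $Q_0$ satisfies \eqref{eq:interp} for the limiting data.

\emph{3) Left inverses.} A zero of $\xi^0$ in $\re s\ge0$ would be a zero of $\alpha^0=Q_0\xi^0$, and hence of $\phi_0$. Lemma \ref{lem:basic} excludes this, and $\xi^0(\infty)=g_0$. So $\ell^\top\xi^0=1$ for some $\ell\in\stab$. Choose $j$ with $b_j=0$, let $\mathbf{e}_j$ be the $j$th unit vector, and put
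\[
\ell_0=\mathbf{e}_j/g_{0j}+(1-\xi_j^0/g_{0j})\,\ell.
\]
Then $\ell_0^\top\xi^0=1$. By \eqref{eq:hf2}, $\ell_0^\top\xi-\bar g_j/g_{0j}=O(1/|s|)$. Hence $\ell_0^\top\xi\to1$ in $\Hinf$. So $\ell_1=\ell_0/(\ell_0^\top\xi)$ is uniformly bounded in $\Hinf$, and $\ell_1^\top\xi=1$. The same argument, using $\psi_0$ and an index $i$ with $a_i=t_1$, gives a uniformly bounded $\ell_2\in\Hinf$ with $\eta^\top\ell_2=1$.

\emph{4) The initial response.} By solving along a spanning tree of $\G$, we obtain a linear map $\mathcal{L}$ that sends two vectors with equal sums to a matrix supported on $\G$ having them as row and column sums. In view of \eqref{eq:balance}, we may define
\begin{align}
\Pi&=\pi+\mathcal{L}\big((f_i^-f_i^+-\mu_i)_i,\ (g_j^-g_j^+-\nu_j)_j\big),\nonumber\\
K^\flat_{ij}&=\gamma\,e^{-s(a_i-b_j)}\frac{\Pi_{ij}}{f_i^-g_j^+}.
\label{eq:flat}
\end{align}
By \eqref{eq:hf}, $K^\flat$ is analytic and uniformly bounded on a fixed half-plane $\re s\ge s_0$. The row sums of $\Pi$ give $K^\flat\Lambda_bg^+=\gamma\Lambda_af^+$. The column sums give $(f^-)^\top\Lambda_a^{-1}K^\flat=\gamma(g^-)^\top\Lambda_b^{-1}$. So $Q^\flat=\U^{-1}[K^\flat]$ satisfies \eqref{eq:interp}, although it need not be stable.

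Let $\bar\Pi$ be $\Pi$ with $\bar f,\bar g$ in place of $f^\pm,g^\pm$, and put
\[
\Gamma_{ij}=\gamma\bar\Pi_{ij}/(\bar f_i\bar g_j),\qquad G=\Lambda_a\Gamma\Lambda_b^{-1}.
\]
Then $\Gamma\to\Gamma_0$, $\Gamma\bar g=\gamma\bar f$ and $\bar f^\top\Gamma=\gamma\bar g^\top$. Since $a_i\ge b_j$ on $\G$, the function $G$ is uniformly bounded in $\Hinf$. It tends to $\Gamma_0$ locally uniformly. After increasing $s_0$ if needed, $Q^\flat=G+O(1/|s|)$ on $\re s\ge s_0$.

\emph{5) A stable completion.} Put
\[
Z_0=Q_0-\Gamma_0+G,\qquad Z=Z_0+\lfloor Q^\flat-Z_0\rfloor_h.
\]
Then $Z\in\Hinf$ and $Z\equiv_hQ^\flat$. By \eqref{eq:trunc}, $\|Z-Z_0\|_\infty=O(\sqrt h)$. By \eqref{eq:hf2}, the functions $\alpha-Z_0\xi$ and $\chi^\top-\eta^\top Z_0$ are $O(1/|s|)$, and by step 2 they tend to zero locally uniformly. So the residuals
\[
\epsilon_1=\alpha-Z\xi,\qquad\epsilon_2^\top=\chi^\top-\eta^\top Z
\]
tend to zero in $\Hinf$. They satisfy $\eta^\top\epsilon_1=\epsilon_2^\top\xi$. Also $\epsilon_1=(Q^\flat-Z)\xi\equiv_h0$, and likewise $\epsilon_2\equiv_h0$. It follows that
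\begin{equation}
Q=Z+\epsilon_1\ell_1^\top+\ell_2\epsilon_2^\top-(\eta^\top\epsilon_1)\,\ell_2\ell_1^\top
\label{eq:Q}
\end{equation}
is in $\Hinf$, satisfies \eqref{eq:interp}, and obeys $Q\equiv_hQ^\flat$ and $\|Q-Z_0\|_\infty\to0$. The controller $K=\U[Q]$ is stabilizing, and $K\equiv_hK^\flat$. By \eqref{eq:flat} it has the stated delays.

\emph{6) The norm.} Let $T=T_1+T_2QT_3$. On the imaginary axis, $\col(\hat u_\star,\hat y_\star)$ is a multiple of $\phi$, so the first condition in \eqref{eq:interp} gives $T\hat w_\star=\hat z_\star$. Also $[\hat f_<^*\ \ -\gamma\hat g_<^*]$ is a multiple of $\psi^\top$. The second condition therefore makes the right side of \eqref{eq:pair} vanish for every closed loop response, so $T^*\hat z_\star=\gamma^2\hat w_\star$. The function $\hat w_\star$ is real analytic and not identically zero. Thus $\gamma$ is a singular value of $T(\jmath\omega)$ for almost every $\omega$.

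It remains to show that it is the largest one. For $|\omega|\ge\Omega$,
\[
T=D_{12}GD_{21}+O(1/\Omega)+o(1).
\]
Since $\Lambda_a$ and $\Lambda_b$ are unitary on the axis, the first term has second singular value $\sigma_2(\Gamma)$, which tends to $\sigma_2(\Gamma_0)<\gamma_0$. Fix $\Omega$ large. For $|\omega|\le\Omega$ we have $T=T_0+o(1)$. By Lemma \ref{lem:ref}, $\sigma_2(T)$ therefore stays below $\gamma_0$ by a fixed margin at all frequencies when $h$ is small. Since $\gamma\to\gamma_0$, we conclude that $\sigma_1(T)=\gamma$ almost everywhere.
\end{proof}

Theorem \ref{thm:exact} now follows.

\begin{proof}
Only finitely many connected graphs are supports of plans. Fix one plan for each. Choose $h_0$ so that Proposition \ref{prop:lower}, and Proposition \ref{prop:upper} for each of these plans, hold with $h=h_0$. Let $d$ be regular with $|d|\le h_0$. Its potentials lie in $[0,h_0]^{p+q}$, so $\gnl(d)\ge\beta(a,b)$. On $\G$ we have $a_i-b_j=d_{ij}\ge0$. Hence Proposition \ref{prop:upper} applies, and its controller lies in $\mathcal{S}(d)$.
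\end{proof}

For a regular pattern with $|d|\le h_0$, the design procedure is as follows.
\begin{enumerate}
\item Solve the centralized problem, and compute $\mu$ and $\nu$ from \eqref{eq:mu}.
\item Solve the linear program \eqref{eq:OT} for $\G$ and $(a,b)$.
\item Find the root of \eqref{eq:det} near $\gamma_0$. This is $\gamma(d)$.
\item Form $K^\flat$ by \eqref{eq:flat} and $Q$ by \eqref{eq:Q}, and set $K=\U[Q]$.
\end{enumerate}

\subsection{General patterns}
If no optimal plan has connected support, the slack in the second singular value is lost. The first order formula nevertheless survives.

\begin{thm}
\label{thm:first}
Assume (A1) and (A2). As $|d|\to0$ over all delay patterns, both $\gamma(d)$ and $\gnl(d)$ equal
\[
\gamma_0+\kappa W(d)+o(|d|).
\]
Over regular patterns the remainder is $O(|d|^2)$.
\end{thm}
\begin{proof}
Proposition \ref{prop:lower} and \eqref{eq:beta}, with $h=|d|$, give $\gnl(d)\ge\gamma_0+\kappa W(d)-O(|d|^2)$. The regular case follows from Theorem \ref{thm:exact} and \eqref{eq:beta}. For the general upper bound, fix $d$ with $|d|\le1$ and fix $\epsilon\in(0,1)$. Put $\tau=(1-\epsilon)W(d)+2\epsilon$. We show that
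\begin{equation}
\gamma(hd)\le\gamma_0+\kappa\tau h\quad\text{for all small }h.
\label{eq:goal}
\end{equation}
This suffices. Indeed $\gamma(\cdot)$ is monotone and $W$ is $1$-Lipschitz, so rounding $d$ up to a finite grid makes the estimate uniform.

\emph{1) A fast controller.} Let $\pi$ be an optimal plan. Put $(F_\pi)_{ij}=\pi_{ij}e^{-sd_{ij}}/(f_{0i}g_{0j})$ on its support, and zero elsewhere. As in \eqref{eq:jensen}, $\|F_\pi\|_\infty\le1$. Let
\[
F=(1-\epsilon)F_\pi+\epsilon\,\frac{e^{-s}}{1+s}\,f_0g_0^\top\in\mathcal{S}(d).
\]
Then $F(0)g_0=f_0$ and $f_0^\top F(0)=g_0^\top$. The function $f_0^\top Fg_0$ is the Laplace transform of a probability measure with mean $\tau$ and an exponential tail. Put
\[
m=\frac{g_0^\top-f_0^\top F}{\tau s}\in\Hinf,\qquad k=mg_0.
\]
Then $k$ is the Laplace transform of a probability density, namely the tail function of that measure divided by $\tau$. So $1-k$ tends to $1$ at infinity, and its only zero in $\re s\ge0$ is a simple one at $0$.

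\emph{2) Its parameter is a strict contraction.} This step is a matrix Julia--Nevanlinna reduction. Let
\[
\bar\Theta=I+\frac1{\tau s}\begin{bmatrix}f_0\\g_0\end{bmatrix}\begin{bmatrix}f_0^\top&-g_0^\top\end{bmatrix}.
\]
It maps $\col(Fy,y)$ to $\col(v,r)$, where $v=(F-f_0m)y$ and $r=(I-g_0m)y$. Hence
\[
\bar\Phi:=\bar\Theta[F]=F+\frac{(Fg_0-f_0)\,m}{1-k},
\]
which is in $\Hinf$ because $Fg_0-f_0$ vanishes at $0$. Let $s=\jmath\omega\ne0$, and write $y=y_0g_0+y_\perp$ with $g_0^\top y_\perp=0$. Expanding the squares, and then using convexity, gives
\[
|r|^2-|v|^2=|y|^2-|Fy|^2\ge\epsilon\Big(|y_\perp|^2+\frac{\omega^2|y_0|^2}{1+\omega^2}\Big).
\]
Since $r=(I-g_0m)y_\perp+(1-k)y_0g_0$, the right side is at least $c|r|^2$ for some $c>0$ independent of $\omega$. Thus $\|\bar\Phi\|_\infty<1$.

\emph{3) Rescaling.} Take $\gamma=\gamma_0+\kappa\tau h$. By \eqref{eq:mu}, $E^{-1}=x_0\lambda_0^\top/(\tau h)+O(1)$. With $D=\diag(\gamma I_p,I_q)$, the formula for $\Theta_\gamma$ then gives
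\[
D^{-1}\Theta_\gamma(s)D=\bar\Theta(hs)+O(1/|s|)\quad\text{for }|s|\ge1/h.
\]
Fix $c_1\geq1$ so large that $\bar\Theta_{21}F+\bar\Theta_{22}$ is within $1/2$ of $I$ on $\re s\ge c_1$. Then
\[
R(s):=\Theta_\gamma[\gamma F(hs)]-\gamma\bar\Phi(hs)=O(1/|s|)
\]
on $\re s\ge c_1/h$, uniformly in small $h$. By \eqref{eq:trunc}, $\|\lfloor R\rfloor_h\|_\infty=O(h)$. So $\Phi=\gamma\bar\Phi(hs)+\lfloor R\rfloor_h$ has norm less than $\gamma$ for small $h$. By (P), $K=\Theta_\gamma^{-1}[\Phi]$ is stabilizing with closed loop norm at most $\gamma$. Finally $K\equiv_h\gamma F(hs)$, so $K\in\mathcal{S}(hd)$. This proves \eqref{eq:goal}.
\end{proof}

A delay $h$ on every link has $W=h$. So, to first order, a network costs as much as a single loop delay of length $W(d)$.

\section{Examples}
\label{sec:example}

Consider first two players who control an integrator. For $0<\theta<1/2$, let
\begin{align*}
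\dot x&=w_0+\sqrt{1-\theta}\,u_1+\sqrt\theta\,u_2,\qquad z=\col(x,u_1,u_2),\\
y_1&=\sqrt\theta\,x+w_1,\qquad y_2=\sqrt{1-\theta}\,x+w_2.
\end{align*}
Player 1 has the better actuator and player 2 has the better sensor. Take $d_{11}=d_{22}=0$ and $d_{12}>0$. This pattern is not QI.

Here $X=Y=\gamma/\sqrt{\gamma^2-1}$, so $\gamma_0=\sqrt2$, $\kappa=1/2$, $\mu=(1-\theta,\theta)$ and $\nu=(\theta,1-\theta)$. The optimal plan is $\pi_{11}=\pi_{22}=\theta$, $\pi_{12}=1-2\theta$, and its support is connected. The potentials are $a_1=b_1=d_{12}$ and $a_2=b_2=0$. On $(0,d_{12})$, system \eqref{eq:ham} rotates $(x,\lambda/\gamma)$ clockwise at rate $(1-\theta\gamma^2)/\gamma$. It must carry the slope $\sqrt{\gamma^2-1}$ to its reciprocal. For short delays, the optimal norm over all linear and nonlinear controllers is therefore the root near $\sqrt2$ of
\[
\sin\Big(d_{12}\,\frac{1-\theta\gamma^2}{\gamma}\Big)=1-\frac2{\gamma^2}.
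\]
It equals $\sqrt2+\frac12(1-2\theta)d_{12}+O(d_{12}^2)$, and it does not depend on $d_{21}$.

Consider next a three-player chain, with $d_{ij}=\tau_c|i-j|$ and any plant satisfying (A1) and (A2). The mass that must cross each edge gives
\[
W(d)=\tau_c\,(|\mu_1-\nu_1|+|\mu_3-\nu_3|).
\]
Suppose that $A=A^\top$, $B_2=C_2^\top$ and $B_1B_1^\top=C_1^\top C_1$. Then $X=Y$ and $\lambda_0=\gamma_0x_0$, so $\mu=\nu$. By Theorem \ref{thm:first}, the chain loses only $o(\tau_c)$, whereas delaying every measurement by $2\tau_c$ loses $2\kappa\tau_c+o(\tau_c)$. The output feedback example of \cite{M14} has these symmetries, and its centralized, distributed and delayed norms are $1.502$, $1.515$ and $2.213$. That example is in discrete time, so our theorems do not apply to it directly, but it shows the same pattern.

\section{Conclusion}
\label{sec:conc}
Under (A1) and (A2), the first order cost of communication delay in $\Hinf$ control is an optimal transport cost. For short regular patterns, the transport potentials give the exact optimum, and a linear time-invariant controller attains it whether or not the pattern is quadratically invariant. The optimal plan also identifies the links that need to be fast.

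Three questions remain open: (1) a useful explicit estimate of $h_0$, (2) the exact value for patterns that are not regular, and (3) the counterpart of the transport problem when $\gamma_0^2$ is a multiple eigenvalue of $YX$.

\begin{appendix}
Both proofs use one consequence of \eqref{eq:ric}. If $Y\theta=0$, then $B_1^\top\theta=0$, $YA_Y^\top\theta=0$ and $A_Y^\top\theta=A^\top\theta$. In particular, for imaginary $s$, the invertible matrices $sI\pm A_Y^\top$ map the complex kernel of $Y$ onto itself.

\subsection{Proof of Lemma \ref{lem:squares}}
Put $e=x-x_c$, $\delta=(sI-A_X)x_c$, $w_c=\gamma^{-2}B_1^\top Xx_c$, $u_c=u-v$ and $\tilde w=w-w_c$. The plant and controller equations give
\begin{align}
(sI-A)e&=B_1\tilde w+B_2v-\delta\label{eq:e1}\\
&=B_1\tilde w-Y(C_2^\top r+\gamma^{-2}X\delta).\label{eq:e2}
\end{align}
By \eqref{eq:e2}, $\theta^\top(sI-A_Y)e=0$ for all $\theta\in\ker Y$. So $e$ is orthogonal to $\ker Y$, and $e=Y\zeta$ for some $\zeta$. Multiply \eqref{eq:e2} by $2\gamma^2\zeta^*$, take real parts, and use the equation for $Y$:
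\begin{multline}
|C_1e|^2-\gamma^2|C_2e|^2+\gamma^2|B_1^\top\zeta|^2\\
=2\gamma^2\re(\zeta^*B_1\tilde w-e^*C_2^\top r)-2\re e^*X\delta.
\label{eq:e3}
\end{multline}
The equation for $X$ gives
\begin{align*}
X\delta&=(sI+A^\top)Xx_c+C_1^\top C_1x_c,\\
2\re\delta^*Xx_c&=|C_1x_c|^2+|u_c|^2-\gamma^2|w_c|^2.
\end{align*}
The first of these and \eqref{eq:e1} yield
\[
e^*X\delta=-\gamma^2\tilde w^*w_c+v^*u_c+\delta^*Xx_c+e^*C_1^\top C_1x_c.
\]
With the second, this becomes
\[
2\re e^*X\delta=|z|^2-\gamma^2|w|^2-|C_1e|^2-|v|^2+\gamma^2|\tilde w|^2.
\]
Substituting in \eqref{eq:e3} gives
\begin{multline*}
|z|^2-\gamma^2|w|^2=|v|^2-\gamma^2|r|^2\\
+\gamma^2|r-C_2e|^2-\gamma^2|\tilde w-B_1^\top\zeta|^2.
\end{multline*}
Finally $r-C_2e=D_{21}w=D_{21}(\tilde w-B_1^\top\zeta)$, and $D_{21}^\top D_{21}$ is an orthogonal projection. The lemma follows.

\subsection{Proof of Lemma \ref{lem:ref}}
Closing \eqref{eq:gen} with $v=\Phi r$ gives the controller
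\begin{align*}
K_\gamma&=\Phi-(B_2^\top X+\Phi C_2)\Sigma_\gamma^{-1}(YC_2^\top+B_2\Phi),\\
\Sigma_\gamma&=E(sI-A_X)+(YC_2^\top+B_2\Phi)C_2.
\end{align*}
At $\gamma_0$, the matrix $E$ has corank one and $\lambda_0^\top\Sigma_{\gamma_0}x_0=1$. Taking a Schur complement shows that $\Sigma_{\gamma_0}^{-1}\to x_0\lambda_0^\top$ as $s\to\infty$. So $K_0:=K_{\gamma_0}$ is proper and satisfies part 1.

For $\gamma>\gamma_0$, property (P) and the rank conditions on $T_2$ and $T_3$ show that $\U^{-1}[K_\gamma]$ stays bounded in $\Hinf$ as $\gamma\downarrow\gamma_0$. It converges to the rational function $\U^{-1}[K_0]$ at all but finitely many points. That function is therefore in $\stab$, and $K_0$ is stabilizing.

The choice $x_c=(sI-A_X)^{-1}x_0$, $r=0$, $v=0$ solves \eqref{eq:gen}, so $\phi_0$ is in the graph of $K_0$. Multiplying \eqref{eq:inv} by $\lambda_0^\top(sI-A_Y)^{-1}$ gives $\psi_0^\top\col(u,y)=0$. This proves part 2.

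Fix an imaginary $s$, and consider a solution of the closed loop equations with $|z|\ge\gamma_0|w|$. As $\|\Phi\|<\gamma_0$, Lemma \ref{lem:squares} shows that $r$, $v$ and the last square in that lemma all vanish, and that $|z|=\gamma_0|w|$. By \eqref{eq:gen}, $x_c=c\,(sI-A_X)^{-1}x_0$ for a scalar $c$, and $\col(u,y)=c\,\phi_0(s)$.

If $w=0$, then $z=0$, so $u=0$, and $x=0$ by detectability. Then $y=0$, and $c=0$ by Lemma \ref{lem:basic}. So the square linear system for $(x,x_c)$ is nonsingular at $s$. It has a unique solution for each $w$, with $z=T_0(s)w$.

If instead $c=0$, then $u=0$, $y=0$, $x=Y\zeta$ and $(I-D_{21}^\top D_{21})w=B_1^\top\zeta$. The state equation and \eqref{eq:ric} give $Y(sI+A_Y^\top)\zeta=0$, so $\zeta\in\ker Y$. Then $x=0$, $B_1^\top\zeta=0$ and $D_{21}w=0$, so $w=0$.

Hence the linear map $w\mapsto c$ is injective on any subspace on which $|T_0(s)w|\ge\gamma_0|w|$. Such a subspace has dimension at most one, so $\sigma_2(T_0(s))<\gamma_0$. At infinity, $T_0=D_{12}K_0(\infty)D_{21}$ has $\sigma_2=\|\Phi\|<\gamma_0$. Part 3 follows by continuity and compactness.
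\end{appendix}

\end{document}
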